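\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{ass}{Assumption}
\newtheorem{coro}{Corollary}

\title{An Elementary Proof of Low-rank Recovery\\ on Egocentrically Sampled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An egocentric sample of a network reveals the links of $n$ of its $N$ nodes and nothing about the links among the others. Chan and Li (2023) bounded the error of a spectral estimator of the missing link probabilities under a low-rank model. Their proof rests on the Davis--Kahan theorem, an eigenvalue alignment lemma, and a concentration theorem for sparse random graphs. We give a short proof that cites none of these. One application of the identity $\M T\M T^+\M T=\M T$ reduces the error to the norm of the noise. We then bound that norm by attaching random phases to the edges, after which the trace method comes down to one cancellation of factorials and the binomial theorem. The argument covers the whole range of the original theorem and gives a bound that is smaller by a factor of at least $N/n$.
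\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Network surveys often ask a subset of subjects to list all their contacts. This design, called \emph{egocentric sampling}, leaves a whole block of the adjacency matrix unobserved. \citet{cai2016} studied this pattern for approximately low-rank matrices, and \citet{wu2018} proposed a subspace estimation (SE) method for networks. \citet{chan2023} introduced the low-rank estimation (LE) algorithm. Their main theorem bounds its error for sparse networks, down to logarithmic expected degrees within the sample. More recent work treats other estimators, based on subsample embeddings \citep{kumar2026} or on nonparametric imputation \citep{sun2026}.

The proof of \citet{chan2023} has two parts. The first compares the pseudoinverses of an estimated block and of its population version. It uses the Davis--Kahan theorem \citep{yu2015} to align their eigenvectors, and a probabilistic lemma from \citet{athreya2018} to show that the same rotation nearly aligns their eigenvalues. A more economical substitute is the CUR perturbation bound of \citet[Theorem~4.6]{hamm2021}, which draws on the perturbation theory of pseudoinverses \citep{stewart1977}. Either way, one needs the second part, a sharp bound on the spectral norm of the noise. \citet{chan2023} quote it from \citet{lei2015}, whose proof follows \citet{feige2005}: it discretizes the sphere, separates light from heavy pairs, and handles the heavy pairs by a discrepancy estimate and a case analysis. The shortest alternative known to us is that of \citet{bandeira2016}. They classify closed walks by shape, compare the moments with those of a smaller Gaussian matrix, and bound the latter by Slepian's lemma and Gaussian concentration. The matrix Bernstein inequality is not a direct substitute, since it loses a factor $\sqrt{\log n}$.

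This paper simplifies both parts and proves both in full. The first becomes a four-term identity, in which no eigenvectors or pseudoinverses are compared. The second becomes a direct count, with no net, no classification of walks and no Gaussian estimate. Beyond the singular value decomposition, we use only the inequalities of Weyl, Jensen and Markov.

The ingredients have precedents. The algebraic step is closest to \citet{hamm2021}, as explained in Section~\ref{sec:connections}. Symmetrization, the comparison of random signs with random phases, and the use of moments of logarithmic order are classical. That complex entries make moment estimates easier is also familiar; see \citet[Section~2]{brailovskaya2024} for the Gaussian case. Our count is a crude relative of the enumeration of Eulerian tours by which \citet{lass2001} proved the Harer--Zagier formula, and \citet{han2025} counts Euler trails to bound spectral radii of non-Hermitian matrices. We have not seen these ideas combined into the proof given here.

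\section{METHODOLOGY}

\subsection{Setup}

\paragraph{Notations.} For a matrix $\M M$, we write $\norm{\M M}$ for the spectral norm, $\norm{\M M}_F$ for the Frobenius norm, $\sigma_k(\M M)$ for the $k$th largest singular value, and $\M M_{(K)}$ for a singular value decomposition truncated to its $K$ leading terms. The Moore--Penrose inverse $\M M^+$ satisfies $\M M\M M^+\M M=\M M$, and both $\M M\M M^+$ and $\M M^+\M M$ are orthogonal projections. Weyl's inequality is the bound $|\sigma_k(\M M)-\sigma_k(\M Q)|\le\norm{\M M-\M Q}$.

Let $\M P\in[0,1]^{N\times N}$ be symmetric and put $p^*=\max_{ij}P_{ij}$. The adjacency matrix $\M A\in\{0,1\}^{N\times N}$ is symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Its diagonal is arbitrary, so self-loops may be allowed or excluded. Listing the $n$ sampled nodes first gives
\[
\M A=\begin{pmatrix}\M A_{11}&\M A_{12}\\ \M A_{12}^T&\M A_{22}\end{pmatrix},
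\qquad
\M P=\begin{pmatrix}\M P_{11}&\M P_{12}\\ \M P_{12}^T&\M P_{22}\end{pmatrix}.
\]
The data are $\M A_{\mathrm{obs}}=(\M A_{11},\M A_{12})$, and the target is $\M P_{22}$. We also write $\M P_{\mathrm{obs}}=(\M P_{11},\M P_{12})$.

\subsection{Low-rank Estimation (LE) Algorithm}

\begin{algo}[\citealp{chan2023}]\label{algo:LE}
Given $\M A_{\mathrm{obs}}$ and a rank $K$:
\begin{enumerate}
\item Form $\tilde{\M P}_{11}=(\M A_{11})_{(K)}$.
\item Output $\hat{\M P}_{22}=\M A_{12}^T\tilde{\M P}_{11}^+\M A_{12}$, optionally with its entries clipped to $[0,1]$.
\end{enumerate}
\end{algo}

The algorithm imitates the formula $\M P_{22}=\M P_{12}^T\M P_{11}^+\M P_{12}$, which holds when $\M P_{11}$ and $\M P$ have equal rank \citep{owen2009}. The next lemma says that this formula is stable. Its proof, in the appendix, includes a proof of the formula.

\begin{lemma}\label{lem:stable}
Let $\rank(\M P_{11})=\rank(\M P)=K$, and let $\M T$ be any $n\times n$ matrix of rank at most $K$. Suppose that $\eta,\kappa>0$ satisfy
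\[
\norm{\M T-\M P_{11}}\le\eta\le\tfrac12\sigma_K(\M P_{11}),\qquad
\norm{\M P_{11}^+\M P_{12}}\le\kappa,\qquad
\norm{\M A_{12}-\M P_{12}}\le\kappa\eta .
\]
Then $\norm{\M A_{12}^T\M T^+\M A_{12}-\M P_{22}}\le9\kappa^2\eta$.
\end{lemma}

\subsection{Connections to Hamm and Huang (2021)}\label{sec:connections}

The LE estimator is one block of a CUR approximation with a truncated core. For $\M T=\tilde{\M P}_{11}$, Lemma~\ref{lem:stable} follows, up to constants, from Theorem~4.6 and Proposition~6.4 of \citet{hamm2021}, and the idea of measuring the error through $\M P_{11}^+\M P_{12}$ is already there. \citet{huang2026} identifies the exact first-order term. The improved rate below can therefore also be deduced from \citet{hamm2021} together with \citet{lei2015}, and our contribution is the simpler proof. In the algebraic step, the simplification is to expand $\M A_{12}$ in terms of the matrix $\M T$ that is actually inverted, so that the pseudoinverse cancels at once from the main term.

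\subsection{Other Considerations}\label{sec:other}

\textbf{Full matrix recovery.} Write $(\M A_{\mathrm{obs}})_{(K)}=(\hat{\M P}_{11},\hat{\M P}_{12})$. \citet{chan2023} estimate $\M P$ by the matrix $\hat{\M P}$ with blocks $\hat{\M P}_{11}$, $\hat{\M P}_{12}$, $\hat{\M P}_{12}^T$ and $\hat{\M P}_{22}$, optionally symmetrized and clipped.

\textbf{The SE estimator.} In the form described by \citet[Section~2.3]{chan2023}, the method of \citet{wu2018} returns $\hat{\M P}_{22}^{\mathrm{SE}}=\M A_{12}^T\hat{\M P}_{11}^+\M A_{12}$. Chan and Li left its analysis open. Lemma~\ref{lem:stable} applies to it, because $\M T$ need be neither symmetric nor a truncation of $\M A_{11}$.

\section{THEORETICAL PROPERTIES OF THE LE ESTIMATOR}\label{sec:theory}

We work under the assumptions of \citet{chan2023}, omitting their upper bounds on $K$, $\sigma_1(\M P_{11})$ and $\sigma_1(\M P)$.

\begin{ass}[Low-rank recoverable]\label{ass:rank}
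$\rank(\M P_{11})=\rank(\M P)=K\ge1$.
\end{ass}

\begin{ass}[Well-conditioned model]\label{ass:condition}
For a constant $\psi\ge1$,
\[
\text{\rm(a)}\quad\sigma_K(\M P_{11})\ge np^*/\psi,
\qquad\qquad
\text{\rm(b)}\quad\sigma_K(\M P)\ge Np^*/\psi .
\]
\end{ass}

\begin{rem}
The omitted bounds hold automatically. Indeed, $\norm{\M P}_F\le Np^*$ and $\norm{\M P_{11}}_F\le np^*$, and the latter together with (a) gives $K\le\psi^2$.
\end{rem}

Below, $c>0$ is an arbitrary constant. The constants hidden in $\lesssim$, and the threshold in ``for large $n$'', depend only on $c$ and $\psi$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rank} and \ref{ass:condition}(a) hold, and let $np^*\ge c\log n$. For large $n$, with probability at least $1-2/n$, the output of Algorithm~\ref{algo:LE} satisfies
\begin{equation}\label{eq:new}
\norm{\hat{\M P}_{22}-\M P_{22}}_F\lesssim\left(\frac Nn\right)^{1/2}\sqrt{KNp^*}.
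\end{equation}
In particular, with probability tending to $1$,
\begin{equation}\label{eq:old}
\norm{\hat{\M P}_{22}-\M P_{22}}_F\lesssim\sqrt K\left(\left(\frac Nn\right)^{3/2}\sqrt{KNp^*}+\frac{N^2}{n^2}\log n\right).
\end{equation}
\end{theorem}

The bound \eqref{eq:old} is Theorem~3.1 of \citet{chan2023}. Its first term alone is $\sqrt K\,N/n$ times the right side of \eqref{eq:new}. The factor $N/n$ is saved by bounding $\norm{\M P_{12}}$ by $p^*\sqrt{nN}$ instead of $Np^*$. Two cases show the difference.
\begin{enumerate}
\item If $n$ is proportional to $N$, the error is at most of order $\sqrt{Knp^*}$, with no additive logarithm.
\item If Assumption~\ref{ass:condition}(b) also holds, then $\norm{\M P}_F\ge\sqrt K\,Np^*/\psi$. The error divided by $\norm{\M P}_F$ is then at most of order $(np^*)^{-1/2}$, however small $n/N$ may be.
\end{enumerate}

The same bound holds for the two estimators of Section~\ref{sec:other}.

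\begin{coro}\label{coro:other}
Under the conditions of Theorem~\ref{thm:main}, for large $n$ and with probability at least $1-2/n$, the bound \eqref{eq:new} holds for $\norm{\hat{\M P}-\M P}_F$. If Assumption~\ref{ass:condition}(b) is added, it also holds for $\norm{\hat{\M P}_{22}^{\mathrm{SE}}-\M P_{22}}_F$.
\end{coro}

\section{DISCUSSION}

The guarantee for the LE algorithm follows from the identity \eqref{eq:identity} and the count \eqref{eq:count}. The identity works for any rank-$K$ estimate of $\M P_{11}$ that is accurate in spectral norm, so other ways of smoothing the observed block can be treated in the same manner. The count does not use low rank, and it proves the adjacency matrix bound of \citet{lei2015} in the form that \citet{chan2023} quote. Like the original theorem, ours assumes that $\M P$ has exactly rank $K$ and that $K$ is known. Approximately low-rank models and data-driven choices of $K$ are not addressed here.

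\appendix
\section{Proofs}

We prove Lemma~\ref{lem:stable}, then bound the noise, and then combine the two.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The first $n$ columns of $\M P$ have rank $K$, so they span the others. Thus $\M P_{12}=\M P_{11}\M X$ and $\M P_{22}=\M P_{12}^T\M X=\M X^T\M P_{11}\M X$ for some $\M X$. Replacing $\M X$ by $\M P_{11}^+\M P_{11}\M X=\M P_{11}^+\M P_{12}$ changes neither $\M P_{11}\M X$ nor $\M X^T\M P_{11}\M X$, so we may assume $\norm{\M X}\le\kappa$.

Put $\M D=\M T-\M P_{11}$ and $\M F=\M A_{12}-\M P_{12}$. Then
\[
\M A_{12}^T=\M X^T\M T+\M L,\qquad \M A_{12}=\M T\M X+\M R,
\]
where $\M L=\M F^T-\M X^T\M D$ and $\M R=\M F-\M D\M X$ have norm at most $2\kappa\eta$. Multiplying out and using $\M T\M T^+\M T=\M T$ gives
\begin{equation}\label{eq:identity}
\M A_{12}^T\M T^+\M A_{12}-\M P_{22}
=\M X^T\M D\M X+\M X^T(\M T\M T^+)\M R+\M L(\M T^+\M T)\M X+\M L\M T^+\M R .
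\end{equation}
The matrices in parentheses are orthogonal projections. Also $\norm{\M T^+}\le1/\eta$, because $\rank(\M T)\le K$ and $\sigma_K(\M T)\ge\eta$ by Weyl's inequality. The right side therefore has norm at most $(1+2+2+4)\kappa^2\eta$.
\end{proof}

The next bound is known up to the constant \citep{lei2015,bandeira2016}.

\begin{lemma}\label{lem:noise}
Let $2\le m\le N$, and let $\M W$ be the leading $m\times m$ block of $\M A-\M P$. With probability at least $1-1/m$,
\[
\norm{\M W}\le10\sqrt{2mp^*+\lceil\log m\rceil}.
\]
\end{lemma}

\begin{proof}
Put $k=\lceil\log m\rceil$, and let $\M W_0$ be $\M W$ with its diagonal set to zero.

\medskip\noindent\textbf{Random phases.}
Take a copy $\M A'$ of $\M A$ and angles $\theta_{uv}$ uniform on $[-\pi/2,\pi/2]$, independent of each other and of $\M A$. Let $\M H$ be the $m\times m$ Hermitian matrix with zero diagonal and
\[
H_{uv}=(A_{uv}-A'_{uv})\,e^{\mathrm i\theta_{uv}},\qquad u<v .
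\]
Since $\E e^{\mathrm i\theta_{uv}}=2/\pi$, we have $\M W_0=\frac\pi2\E[\M H\mid\M A]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\norm{\M W_0}^{2k}\le(\pi/2)^{2k}\,\E\norm{\M H}^{2k}\le(\pi/2)^{2k}\,\E\tr\M H^{2k}.
\end{equation}
Expand the trace as the sum of $H_{u_0u_1}\cdots H_{u_{2k-1}u_{2k}}$ over closed walks $u_0,u_1,\dots,u_{2k}=u_0$. The entry $H_{uv}$ is uniform on the unit circle with probability $2P_{uv}(1-P_{uv})\le\min(1,2p^*)$, and is zero otherwise. So a term has mean zero unless its walk is \emph{balanced}, meaning that it has no loops and crosses each edge equally often in the two directions. For a balanced walk with at least $j$ distinct edges, the mean is at most $(2p^*)^j$.

\medskip\noindent\textbf{Counting balanced walks.}
Pair the $r$th step from $u$ to $v$ with the $r$th step from $v$ to $u$. In each of the $k$ pairs, call the earlier step \emph{opening} and the later one \emph{closing}. Let $a_v$ be the number of opening steps into $v$, which is also the number of closing steps out of $v$. Fix $u_0$ and the vector $(a_v)$, and record
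\begin{enumerate}
\item[(i)] which of the $2k$ steps are opening;
\item[(ii)] the destinations of the opening steps, in order, a list in which each $v$ occurs $a_v$ times;
\item[(iii)] for each $v$, the order in which the $a_v$ opening steps into $v$ are closed.
\end{enumerate}
These records determine the walk step by step. An opening step goes to the next vertex of list (ii). A closing step out of the current vertex $v$ reverses an earlier opening step into $v$, and (iii) says which one. Hence the number of balanced walks with the given $u_0$ and $(a_v)$ is at most
\begin{equation}\label{eq:count}
4^k\cdot\frac{k!}{\prod_v a_v!}\cdot\prod_v a_v!=4^k\,k! .
\end{equation}

\medskip\noindent\textbf{Summation.}
Let $j$ be the number of vertices $v\ne u_0$ with $a_v>0$. The walk connects them to $u_0$, so it has at least $j$ distinct edges. Given $u_0$ and $j$, there are at most $m^j/j!$ choices of these vertices. Their values $a_v$ are positive integers with sum at most $k$, for which there are $\binom kj$ choices, and they determine $a_{u_0}$. As $k!/j!\le k^{k-j}$,
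\[
\E\tr\M H^{2k}\le m\,4^k\sum_{j=0}^k\binom kj\frac{k!}{j!}(2mp^*)^j\le m\,4^k(2mp^*+k)^k .
\]
By \eqref{eq:jensen} and Markov's inequality, $\norm{\M W_0}>e\pi\sqrt{2mp^*+k}$ with probability at most $me^{-2k}\le1/m$. The lemma follows, since $\norm{\M W-\M W_0}\le1$ and $e\pi+1<10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\ge3$. Since $(\log x)/x$ decreases for $x\ge3$, we also have $Np^*\ge c\log N$. Apply Lemma~\ref{lem:noise} with $m=n$ and with $m=N$. With probability at least $1-2/n$,
\begin{equation}\label{eq:event}
\norm{\M A_{11}-\M P_{11}}\le C_0\sqrt{np^*},\qquad
\norm{\M A-\M P}\le C_0\sqrt{Np^*},
\end{equation}
where $C_0=10\sqrt{2+2/c}$. On this event we use Lemma~\ref{lem:stable} with
\[
\M T=\tilde{\M P}_{11},\qquad\eta=2C_0\sqrt{np^*},\qquad\kappa=\psi\sqrt{N/n}.
\]
Its three conditions hold, for the following reasons.
\begin{enumerate}
\item By Weyl's inequality, $\norm{\M T-\M A_{11}}=\sigma_{K+1}(\M A_{11})\le\norm{\M A_{11}-\M P_{11}}$, so $\norm{\M T-\M P_{11}}\le\eta$. Moreover, $2\eta\le np^*/\psi\le\sigma_K(\M P_{11})$ as soon as $c\log n\ge16C_0^2\psi^2$.
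\item We have $\norm{\M P_{11}^+}\le\psi/(np^*)$ and $\norm{\M P_{12}}\le\norm{\M P_{12}}_F\le p^*\sqrt{nN}$, so $\norm{\M P_{11}^+\M P_{12}}\le\kappa$.
\item We have $\norm{\M A_{12}-\M P_{12}}\le\norm{\M A-\M P}\le C_0\sqrt{Np^*}\le\kappa\eta$.
\end{enumerate}
Before clipping, $\hat{\M P}_{22}-\M P_{22}$ has rank at most $2K$. Therefore
\[
\norm{\hat{\M P}_{22}-\M P_{22}}_F\le\sqrt{2K}\cdot9\kappa^2\eta
=18\sqrt2\,C_0\psi^2\left(\frac Nn\right)^{1/2}\sqrt{KNp^*}.
\]
Clipping moves no entry away from its target in $[0,1]$. This proves \eqref{eq:new}, and with it \eqref{eq:old}.\footnote{The limit is $n\to\infty$. If only $N\to\infty$ is assumed, \eqref{eq:old} also holds along any subsequence on which $n\ge2$ stays bounded. There $\M A_{11}$ has finitely many possible values, so $\norm{\tilde{\M P}_{11}^+}$ is bounded and the error is always $O(N)$, while the right side of \eqref{eq:old} is at least of order $N^2$.}
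\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:other}]
We stay on the event \eqref{eq:event}. Let $\M\Pi$ be the orthogonal projection onto the $K$ leading left singular vectors of $\M A_{\mathrm{obs}}$, so that $(\hat{\M P}_{11},\hat{\M P}_{12})=\M\Pi\M A_{\mathrm{obs}}$. Weyl's inequality gives $\norm{(\M I-\M\Pi)\M A_{\mathrm{obs}}}\le\norm{\M A_{\mathrm{obs}}-\M P_{\mathrm{obs}}}\le C_0\sqrt{Np^*}$. Hence $\M\Pi\M A_{\mathrm{obs}}-\M P_{\mathrm{obs}}$ and $(\M I-\M\Pi)\M P_{\mathrm{obs}}$ both have norm at most $2C_0\sqrt{Np^*}$. The former has rank at most $2K$, so
\[
\norm{\hat{\M P}-\M P}_F^2
\le2\norm{\M\Pi\M A_{\mathrm{obs}}-\M P_{\mathrm{obs}}}_F^2+\norm{\hat{\M P}_{22}-\M P_{22}}_F^2
\lesssim\frac Nn\,KNp^* .
\]
Neither symmetrizing nor clipping increases this error.

For the SE estimator, the leading block of $\M P=\M P\M P^+\M P$ reads $\M P_{11}=\M P_{\mathrm{obs}}\M P^+\M P_{\mathrm{obs}}^T$. By Assumption~\ref{ass:condition}(b),
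\begin{align*}
\norm{\hat{\M P}_{11}-\M P_{11}}
&\le\norm{\M\Pi(\M A_{11}-\M P_{11})}+\norm{(\M I-\M\Pi)\M P_{\mathrm{obs}}}\,\norm{\M P^+}\,\norm{\M P_{\mathrm{obs}}}\\
&\le C_0\sqrt{np^*}+2C_0\sqrt{Np^*}\cdot\frac{\psi}{Np^*}\cdot p^*\sqrt{nN}
=(1+2\psi)C_0\sqrt{np^*}.
\end{align*}
For large $n$, Lemma~\ref{lem:stable} thus applies with $\M T=\hat{\M P}_{11}$, $\eta=(1+2\psi)C_0\sqrt{np^*}$ and $\kappa=\psi\sqrt{N/n}$. The error again has rank at most $2K$, so its Frobenius norm is at most $9\sqrt{2K}\,\kappa^2\eta$, as required.
\end{proof}

\end{document}
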